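# Geometric-Mean Rényi Bounds

Claude

*Autonomous unpublished manuscript*

### Classifying Homogeneous Composable Privacy Definitions on Finitely Many Inputs

**Abstract.** Rényi, zero-concentrated and truncated concentrated differential privacy compose adaptively. So do some notions that compare many inputs at once, such as average leave-one-out KL stability. We ask what other definitions do. We model a privacy definition as a family of classes of mechanisms on a finite input set, graded by a commutative monoid of budgets. No adjacency relation or divergence is assumed.

Suppose the definition admits constant mechanisms and is preserved by post-processing and adaptive composition. Suppose also that it is closed, determined by finite observations, and *homogeneous*: $n$ runs of a mechanism fit $n$ budgets only if one run fits one budget. We prove that it is then a conjunction of bounds on Rényi divergences between the output distribution on one input and *geometric means* of the output distributions on other inputs. Without the last three assumptions, the same divergences still give the exact asymptotic cost of long adaptive programs over finitely many primitives with finite, full-support outputs. Both results rest on an adaptive version of large-sample matrix majorization, valid for any finite number of hypotheses.

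## 1 Introduction

Verification of differential privacy [Dwork et al. 2006] relies on composition: the guarantee of a program is assembled from the guarantees of its parts. The search for better composition has produced Rényi differential privacy (RDP) [Mironov 2017], zero-concentrated differential privacy (zCDP) [Bun and Steinke 2016], and truncated concentrated differential privacy (tCDP) [Bun et al. 2018].

Sato, Barthe, Gaboardi, Hsu and Katsumata [2017] gave these definitions a common semantics. They isolated a few properties of a graded family of divergences, chiefly reflexivity and composability, and built from them an approximate span-lifting and a relational program logic. Their work suggests a converse question: which definitions support this kind of reasoning?

The answer cannot be phrased in terms of two distributions. The stability notion of Feldman and Steinke [2018] composes adaptively, yet it compares a database with all of its neighbors at once. A full answer must start from classes of mechanisms. It must also explain why the familiar definitions compare only two runs and use only Rényi orders above one.

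We give such an answer for finite input sets. The relevant quantities are the Rényi divergences $D^\alpha(M_x\,\|\,\prod_z M_z^{\gamma_z})$, whose second argument is a geometric mean of output distributions. They are known to govern the comparison of independent repetitions of two experiments [Farooq et al. 2024]. We show that an adaptive analyst with several experiments can simulate any target lying below their *pointwise maximum*. This forces a definition to constrain each divergence separately.

Section 2 describes the difficulties and Section 3 fixes notation. Our contributions are as follows.

- We classify the composable definitions that are closed, continuous and homogeneous (Theorem 4.3). For *every* composable definition, we compute the asymptotic cost of adaptive programs over a finite library of primitives with finite, full-support outputs (Theorem 4.4).
- We prove the adaptive simulation theorem behind both results, for libraries and targets of that kind (Section 5). It yields the optimal rate at which one library exactly simulates another (Section 6).
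- We apply the classification to the subprobability semantics of Sato et al. If the axioms hold there, orders above one determine which terminating mechanisms are private. If the definition is also preserved by arbitrary pre-processing, it is a family of ordinary RDP bounds (Section 7).
- We show that the classified definitions satisfy concurrent composition for finite interactive mechanisms, and that no fixed number of runs captures all of them (Section 8).

Sections 9 and 10 discuss earlier work and open questions.

## 2 Background: Motivation and Technical Challenges

### 2.1 Pairwise and Non-pairwise Definitions

Write $M_x$ for the output distribution of a mechanism on input $x$. For densities $p$ and $g$, the Rényi divergence is
$$D^\alpha(p\|g)=\frac1{\alpha-1}\log\int p^\alpha g^{1-\alpha}.$$
Its limits at $\alpha=1$ and $\alpha=\infty$ are the KL divergence and the max-divergence. The following definitions all compose adaptively by adding budgets (with the order in RDP and the cutoff $\omega$ held fixed).

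| Definition | Requirement |
|---|---|
| $\varepsilon$-DP | $D^\infty(M_x\Vert M_z)\le\varepsilon$ for adjacent $x,z$ |
| $(\alpha,\rho)$-RDP | $D^\alpha(M_x\Vert M_z)\le\rho$ for adjacent $x,z$ |
| $(\xi,\rho)$-zCDP | $D^\alpha(M_x\Vert M_z)\le\xi+\alpha\rho$ for adjacent $x,z$ and $\alpha>1$ |
| $(\rho,\omega)$-tCDP | $D^\alpha(M_x\Vert M_z)\le\alpha\rho$ for adjacent $x,z$ and $1<\alpha<\omega$ |
| $\varepsilon$-ALKL stability | $\frac1n\sum_{i=1}^n D^1(M_x\Vert M_{x_{-i}})\le\varepsilon$ for all $x$ of size $n$ |

The last row is average leave-one-out KL stability, where $x_{-i}$ omits record $i$. Its left side is the KL divergence from $M_x$ to the geometric mean of the $M_{x_{-i}}$.

### 2.2 Challenge 1: Attaining All Orders at Once

Suppose that each divergence of a mechanism $F$ is exceeded by that of *some* permitted mechanism. We want to conclude that $F$ is permitted. To do so, we must simulate $n$ runs of $F$ with $n$ calls to permitted mechanisms.

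A fixed schedule of calls achieves only an average of their divergences. Choosing one mechanism at random and repeating it asymptotically achieves the maximum at orders above one, but the *minimum* at orders below one. Exact simulation needs all orders.

Our protocol therefore reads the transcript, finds the low-order divergence on which it has fallen furthest behind, and calls the mechanism that is best for that divergence.

### 2.3 Challenge 2: Handling Many Inputs

The problem does not reduce to pairs of inputs: Section 8.3 gives a library on $d$ inputs for which pairs underestimate the simulation cost by a factor $d/2$. High and low orders also interfere. A mechanism that sharply separates $x$ from $z$ may fail to separate $x$ from a third input, so repeating it can ruin the low-order bounds.

We use a separation argument to find a *mixture* of calls that reproduces a rare outcome of $F$ against all inputs simultaneously. The protocol follows this mixture while the rare outcome keeps occurring, and switches to the low-order strategy when it stops.

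## 3 Mathematical Preliminaries

### 3.1 Mechanisms and Protocols

Fix a finite input set $X$ of size $d\ge2$. A *mechanism* is a family $M=(M_x)_{x\in X}$ of probability measures on a measurable output space. It is:

- *constant* if $M_x$ does not depend on $x$;
- *finite* if its output space is finite;
- *positive* if it is finite and every output has positive probability under every input.

Let $(N^y)_y$ be mechanisms with a common output space, depending measurably on the output $y$ of $M$. Their *composition* with $M$ is $(M;N)_x=\int N^y_x\,dM_x(y)$. When every $N^y$ is constant, $M;N$ is a *post-processing* of $M$. A *finite image* is a post-processing by a measurable map into a finite set. The product $M\otimes M'$ runs both mechanisms independently on the same input.

A *library* is a nonempty finite set of positive mechanisms. An *$n$-call protocol* over a library is a finite tree with at most $n$ calls on each branch. Each internal node either calls a member of the library and branches on its output, or branches on a coin independent of the input. We identify a protocol with the mechanism that outputs the leaf reached.

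### 3.2 Rényi Divergences against Geometric Means

An *index* is a triple $s=(x,\gamma,\alpha)$, where $x\in X$, $\gamma$ is a probability vector on $X\setminus\{x\}$, and $\alpha\in[1/d,\infty]$ is the *order*. The indices form a compact space $\mathcal S=\mathcal S(X)$.

**Definition 3.1.** Let $p_z$ be densities of the $M_z$ with respect to a common measure. Put $g=\prod_{z:\gamma_z>0}p_z^{\gamma_z}$ and $\mathcal L=\log(p_x/g)$. Define
$$D_s(M)=D^\alpha(p_x\|g)=\frac1{\alpha-1}\log\mathbb E_{M_x}\big[e^{(\alpha-1)\mathcal L}\big].$$
For $\alpha=1$ take the mean of $\mathcal L$ under $M_x$, and for $\alpha=\infty$ its essential supremum.

Here $g$ is a subprobability density, and $\mathcal L$ is the $\gamma$-average of the usual privacy losses. When $\gamma$ is a unit vector $e_z$, we recover $D^\alpha(M_x\|M_z)$. The following elementary facts are proved in Appendix A.

**Lemma 3.2.**

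1. $D_s(M)$ is nonnegative and nondecreasing in $\alpha$. It vanishes exactly when $M_z=M_x$ for all $z$ with $\gamma_z>0$.
2. $D_s(M\otimes M')=D_s(M)+D_s(M')$.
3. $D_s(M;N)\le D_s(M)+\sup_yD_s(N^y)$.
4. $D_s$ is lower semicontinuous on mechanisms with a given finite output set. The value $D_s(M)$ is the supremum of $D_s$ over the finite images of $M$, and also over its positive post-processings.
5. If $F$ is positive, then $s\mapsto D_s(F)$ is finite and continuous. If moreover $D_s(F)>0$, $U$ is uniform on the outputs, and $0<\varepsilon<1$, then $D_s((1-\varepsilon)F+\varepsilon U)<D_s(F)$.
6. $D_s(M)\le\sum_z\gamma_zD^\alpha(M_x\|M_z)$ for $\alpha\ge1$. The reverse inequality holds for $\alpha\le1$.

For a positive mechanism $E$ and a vector $\theta\in\mathbb R^X$ with $\sum_z\theta_z=1$, let
$$\Lambda_E(\theta)=\log\sum_y\prod_zE_z(y)^{\theta_z}.$$
This function is smooth and convex. For finite $\alpha$, setting $\theta(s)=\alpha e_x+(1-\alpha)\gamma$ gives
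$$\Lambda_E(\theta(s))=(\alpha-1)D_s(E).\tag{1}$$

For a distribution $q$ on the outputs of $E$, let $k_E(q)\in\mathbb R^X$ have coordinates $D^1(q\|E_z)$. The Gibbs variational formula reads
$$\Lambda_E(\theta)=\max_q\,-\langle\theta,k_E(q)\rangle.\tag{2}$$
For $1<\alpha\le\infty$ it follows that
$$D_s(E)=\max_q h_s(k_E(q)),\qquad h_s(k)=\sum_z\gamma_z(k_z-k_x)-\frac{k_x}{\alpha-1}.\tag{3}$$
At $\alpha=\infty$ the last term is zero, and (3) says that $\max\mathcal L=\max_q\mathbb E_q\mathcal L$.

### 3.3 Comparison in Large Samples

We use one substantial published result, restated in our notation.

**Theorem 3.3** ([Farooq et al. 2024, Theorem 19])**.** Let $G$ and $F$ be positive mechanisms with $D_s(G)>D_s(F)$ for every $s\in\mathcal S$. Then $F^{\otimes l}$ is a post-processing of $G^{\otimes l}$ for all sufficiently large $l$.

The original lists three families of strict inequalities. Its multivariate Rényi divergences are our finite orders other than one, with exponent vector $\theta(s)$. Its tropical divergences are our order $\infty$, and its KL divergences are our order one.

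## 4 General Privacy Definitions

### 4.1 Basic Properties

Let $A$ be a commutative monoid of *budgets*, written multiplicatively.

**Definition 4.1.** A *privacy definition* is a family $K=(K_a)_{a\in A}$ of classes of mechanisms on $X$. It is:

- **composable** if each $K_a$ contains the constant mechanisms and is closed under post-processing, and $M;N\in K_{ab}$ whenever $M\in K_a$ and all $N^y\in K_b$;
- **closed** if the members of $K_a$ with any given finite output set form a closed set;
- **continuous** if $M\in K_a$ whenever all finite images of $M$ are in $K_a$;
- **homogeneous** if $M^{\otimes n}\in K_{a^n}$ implies $M\in K_a$, for every $n\ge1$.

Composability and continuity follow the corresponding conditions of Sato et al. [2017]. Consider a reflexive, composable family of divergences in their sense, with commutative grading. Bounding it on adjacent inputs gives a composable definition, whose budgets pair a grade with a nonnegative bound.

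Every definition in Section 2.1 has all four properties. Approximate $(\varepsilon,\delta)$-DP is composable but not homogeneous.

**Lemma 4.2.** Let $K$ be composable. If $M\in K_a$ and $M'\in K_b$, then $M\otimes M'\in K_{ab}$. Every $n$-call protocol over a library contained in $K_a$ lies in $K_{a^n}$.

*Proof.* For the first claim, let $N^y$ run $M'$ and attach $y$ to the result. For the second, use induction on the tree. A leaf is constant. A coin lies in the class of the unit budget and is followed by subtrees in $K_{a^n}$. A call lies in $K_a$ and is followed by subtrees in $K_{a^{n-1}}$. ∎

### 4.2 Main Results

The *profile* of a budget $a$ in a composable definition is
$$r_a(s)=\sup\{D_s(E)/n: n\ge1,\ E\in K_{a^n}\text{ positive}\}\in[0,\infty].\tag{4}$$

**Theorem 4.3 (Classification).** A privacy definition on a finite input set is composable, closed, continuous and homogeneous if and only if
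$$K_a=\{M: D_s(M)\le r_a(s)\text{ for all }s\in\mathcal S\}$$
for some functions $r_a:\mathcal S\to[0,\infty]$ with $r_{ab}\ge r_a+r_b$ and $r_{a^n}=nr_a$ for all $n\ge1$. One may take the profiles (4).

The mechanisms in this theorem have arbitrary output spaces and supports. The next theorem concerns positive primitives, but assumes only composability.

**Theorem 4.4 (Asymptotic cost).** Let $K$ be composable, $a$ a budget, and $\mathcal F$ a library. Let $c(N)$ be the least $m\ge1$ such that every $N$-call protocol over $\mathcal F$ lies in $K_{a^m}$, or $\infty$ if there is none. Then
$$\lim_{N\to\infty}\frac{c(N)}N=\sup_{s\in\mathcal S}\frac{\max_{F\in\mathcal F}D_s(F)}{r_a(s)},$$
with the convention $0/0=0$.

Both theorems are proved in Section 6.

## 5 Adaptive Simulation

**Theorem 5.1.** Let $\mathcal E$ be a library and $F$ a positive mechanism such that
$$D_s(F)<R(s):=\max_{E\in\mathcal E}D_s(E)\qquad\text{for every }s\in\mathcal S.$$
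Then, for some $n\ge1$, the mechanism $F^{\otimes n}$ is a post-processing of an $n$-call protocol over $\mathcal E$.

We first create some slack. By compactness, $R(s)-D_s(F)$ has a positive minimum. We may therefore replace $F$ by its product with a sufficiently weak randomized response on $X$. The hypothesis survives, the original $F$ is a post-processing of the new one, and now $D_s(F)>0$ for every $s$. By compactness again, there are $\lambda>1$ and $\zeta>0$ with
$$D_s(F)+3\zeta\le\lambda D_s(F)<R(s)\qquad(s\in\mathcal S).\tag{5}$$

Let $\Theta$ be the probability simplex on $X$, and put $\Psi=\lambda\Lambda_F$. On $\Theta$, the function $\Psi$ is convex, Lipschitz and nonpositive. Every non-vertex point of $\Theta$ is $\theta(s)$ for an index of order below one: take $x$ to be a largest coordinate. At the vertices, every $\Lambda_E$ vanishes. So (1) and (5) give
$$\min_{E\in\mathcal E}\Lambda_E(\theta)\le\Psi(\theta)\qquad(\theta\in\Theta).\tag{6}$$

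### 5.1 Steering the Orders below One

The first lemma exchanges the quantifiers in (6). Its strategy is a form of Blackwell approachability [Blackwell 1956], analyzed with the potential of follow-the-regularized-leader [Shalev-Shwartz 2012].

**Lemma 5.2.** There is a constant $C$ such that, for every $n\ge0$, some $n$-call protocol $S_n$ over $\mathcal E$ satisfies
$$\Lambda_{S_n}(\theta)\le n\Psi(\theta)+C\sqrt n\qquad\text{for all }\theta\in\Theta.$$

*Proof.* The case $n=0$ is trivial. Otherwise let $\eta=\sqrt n$. For a transcript $w$ of $t$ calls, let $\ell(w)\in\mathbb R^X$ list its log-probabilities under the inputs. Define
$$\Phi_w(\theta)=\langle\theta,\ell(w)\rangle-t\Psi(\theta)-\tfrac\eta2\|\theta\|_2^2,\qquad V(w)=\max_{\theta\in\Theta}\Phi_w(\theta).$$
Since $\Phi_w$ is $\eta$-strongly concave, it has a unique maximizer $\theta_w$, and
$$\Phi_w(\theta)\le V(w)-\tfrac\eta2\|\theta-\theta_w\|_2^2\qquad(\theta\in\Theta).$$
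After $w$, the protocol calls some $E$ with $\Lambda_E(\theta_w)\le\Psi(\theta_w)$. One exists by (6).

If the output is $y$, then $\Phi_{wy}=\Phi_w+f_y$, where $f_y(\theta)=\sum_z\theta_z\log E_z(y)-\Psi(\theta)$. Let $B$ be a common Lipschitz constant on $\Theta$ for these finitely many functions. Then
$$V(wy)\le V(w)+f_y(\theta_w)+\max_{v\ge0}\big(Bv-\tfrac\eta2v^2\big)=V(w)+f_y(\theta_w)+\frac{B^2}{2\eta}.$$
The choice of $E$ gives $\sum_ye^{f_y(\theta_w)}=e^{\Lambda_E(\theta_w)-\Psi(\theta_w)}\le1$. Hence
$$\sum_ye^{V(wy)}\le e^{V(w)+B^2/(2\eta)}.$$

The empty transcript has $V\le0$, so $\sum_{|w|=n}e^{V(w)}\le e^{nB^2/(2\eta)}$. For every $\theta\in\Theta$ and complete transcript $w$, we have $\langle\theta,\ell(w)\rangle\le V(w)+n\Psi(\theta)+\eta/2$. Exponentiating and summing over $w$ proves the claim with $C=(1+B^2)/2$. ∎

### 5.2 Reproducing Rare Outcomes

By (3), orders above one are witnessed by atypical empirical distributions $q$. The next lemma imitates such an outcome against all inputs at once.

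**Lemma 5.3.** Fix $x\in X$, a distribution $q$ on the outputs of $F$, and $\delta>0$. Put $k^*=\lambda k_F(q)+\delta\mathbf 1$. There are positive integers $N_0,m$ with the following property. For every positive multiple $N$ of $N_0$, some $N$-call protocol over $\mathcal E$ has an event, called *success*, whose probabilities $\pi_z\in(0,1)$ satisfy
$$\pi_x=\kappa e^{-Nk^*_x},\qquad \pi_z\le\kappa e^{-Nk^*_z}\quad(z\in X),$$
for some $\kappa\in[(N+1)^{-m},1]$.

*Proof.* Let $Z$ be the convex hull of all vectors $k_E(q')$ with $E\in\mathcal E$. We claim that $Z$ meets the open convex set
$$O=\{k: k_x<k^*_x,\ \ k_x-k_z<k^*_x-k^*_z\text{ for all }z\ne x\}.$$
If not, separation gives a nonzero vector $u\ge0$ such that, for all $k\in Z$,
$$u_x(k_x-k_x^*)+\sum_{z\ne x}u_z\big((k_x-k_z)-(k^*_x-k^*_z)\big)\ge0.\tag{7}$$

Let $t=\sum_{z\ne x}u_z$. If $t=0$, then $k_x\ge k_x^*\ge\delta$ on $Z$. This fails at $k=k_E(E_x)$.

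If $t>0$, set $\gamma_z=u_z/t$ and $\alpha=1+t/u_x\in(1,\infty]$. Dividing (7) by $t$ gives $h_s(k)\le h_s(k^*)$ on $Z$, for $s=(x,\gamma,\alpha)$. By (3),
$$R(s)\le h_s(k^*)=\lambda h_s(k_F(q))-\frac\delta{\alpha-1}\le\lambda D_s(F),$$
which contradicts (5). The claim follows.

Choose a finite convex combination $k=\sum_jw_jk_{E^j}(q_j)$ in $O$, with $E^j\in\mathcal E$. Since $O$ is open, we may take all $w_j$ and $q_j$ rational. Let $N_0$ clear the denominators of the numbers $w_jq_j(y)$.

For each $j$, the protocol makes $Nw_j$ calls to $E^j$. Consider the event that, for every $j$, these calls have empirical distribution $q_j$. Under input $z$ it has probability $\kappa e^{-Nk_z}$, where $\kappa$ is its probability when the samples are drawn from the $q_j$ themselves. The standard bound on type classes [Cover and Thomas 2006, Section 11.1] gives $\kappa\ge(N+1)^{-m}$, with $m$ the total number of outputs of the $E^j$.

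Declare success if this event occurs and an independent coin of bias $e^{-N(k^*_x-k_x)}<1$ lands heads. Then $\pi_z=\kappa e^{-N(k_z-k_x+k^*_x)}$. The stated bounds follow from $k\in O$. ∎

### 5.3 Combining the Two Strategies

*Proof of Theorem 5.1.* By uniform continuity, choose $\tau\in(0,1/2]$ such that
$$D_{(x,\gamma,1+\tau)}(F)\le D_{(x,\gamma,1-\tau)}(F)+\zeta\qquad\text{for all }x,\gamma.\tag{8}$$
Choose $\delta>0$ with $\delta(\lambda+1/\tau)\le\zeta$. On indices of order at least $1+\tau$, the function $(s,q)\mapsto h_s(k_F(q))$ is continuous on a compact set. So there is a finite set $Q$ of distributions with
$$\max_{q\in Q}h_s(k_F(q))\ge D_s(F)-\delta\qquad(\alpha\ge1+\tau).\tag{9}$$

Apply Lemma 5.3 to each $(x,q)\in X\times Q$, and call the resulting protocol its *test*. Let $m$ be the largest of the resulting exponents, $N$ a large common multiple of the $N_0$, and $n=N^2$. Define a mechanism $G$ as follows.

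1. Choose $(x,q)\in X\times Q$ uniformly, independently of the input.
2. Run its $N$-call test until it fails once or succeeds $N$ times.
3. If it fails after $j<N$ successes, run $S_{(N-j-1)N}$.
4. Output $(x,q)$, the number of successes, and the output of step 3, if any.

Then $G$ is positive and is a post-processing of an $n$-call protocol. We show that $D_s(G)>nD_s(F)$ for all $s$ when $N$ is large. All $o(1)$ terms below are uniform in $s$.

*Orders $\alpha\le1-\tau$.* Let $\theta=\theta(s)\in\Theta$, and fix the choice made in step 1. By Lemma 5.3 and (2),
$$\prod_z\pi_z^{\theta_z}\le e^{-N\langle\theta,k^*\rangle}\le e^{N\Psi(\theta)}.$$
A failure contributes the factor $\prod_z(1-\pi_z)^{\theta_z}\le1$. By Lemma 5.2, the outputs with $j<N$ successes therefore contribute at most
$$e^{jN\Psi(\theta)}\,e^{(N-j-1)N\Psi(\theta)+CN}=e^{(n-N)\Psi(\theta)+CN}$$
to the sum defining $\Lambda$. The output with $N$ successes obeys the same bound, since $\Psi\le0$. Summing over $j$ and averaging over step 1 gives
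$$\Lambda_G(\theta)\le(n-N)\Psi(\theta)+CN+\log(N+1).$$
Dividing by $n(\alpha-1)$, which is at most $-n\tau$, yields $D_s(G)/n\ge\lambda D_s(F)-o(1)$.

*Orders $\alpha\ge1+\tau$.* Given $s=(x,\gamma,\alpha)$, take $q$ attaining the maximum in (9). Let $y$ be the output recording $(x,q)$ and $N$ successes. By Lemma 5.3,
$$\mathcal L(y)\ge n\sum_z\gamma_z(k_z^*-k_x^*),\qquad G_x(y)\ge\frac{(N+1)^{-mN}}{d\,|Q|}\,e^{-nk_x^*}.$$
Keeping only this output in Definition 3.1 gives
$$\frac{D_s(G)}n\ge\frac1n\Big(\mathcal L(y)+\frac{\log G_x(y)}{\alpha-1}\Big)\ge h_s(k^*)-o(1)\ge\lambda D_s(F)-\zeta-o(1).$$

By (5), these two cases show that, for large $N$,
$$D_s(G)/n>D_s(F)+\zeta\qquad\text{whenever }|\alpha-1|\ge\tau.\tag{10}$$

*Orders $|\alpha-1|<\tau$.* Monotonicity in the order, (10) and (8) give
$$\frac{D_s(G)}n\ge\frac{D_{(x,\gamma,1-\tau)}(G)}n>D_{(x,\gamma,1-\tau)}(F)+\zeta\ge D_s(F).$$

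Thus $D_s(G)>D_s(F^{\otimes n})$ on all of $\mathcal S$. By Theorem 3.3, some $F^{\otimes nl}$ is a post-processing of $G^{\otimes l}$, and hence of an $nl$-call protocol. ∎

## 6 From Simulation to Classification

Let $K$ be composable. Its profiles satisfy
$$r_{a^n}=nr_a,\qquad r_{ab}\ge r_a+r_b.\tag{11}$$
For the inequality, let $E\in K_{a^i}$ and $E'\in K_{b^j}$ be positive. Then $E^{\otimes j}\otimes E'^{\otimes i}\in K_{(ab)^{ij}}$, and its divergence divided by $ij$ is $D_s(E)/i+D_s(E')/j$. Iterating the inequality gives $r_{a^n}\ge nr_a$. The reverse is immediate from (4).

**Proposition 6.1.** Let $K$ be composable and $F$ positive. Suppose that $D_s(F)<r_a(s)$ whenever $D_s(F)>0$. Then $F^{\otimes n}\in K_{a^n}$ for some $n\ge1$.

*Proof.* Write $x\approx z$ if $E_x=E_z$ for all positive $E\in\bigcup_{n\ge1}K_{a^n}$. For distinct equivalent inputs, $r_a(x,e_z,1)=0$, so the hypothesis forces $F_x=F_z$. Let $X'$ be a set of representatives. If $|X'|=1$, then $F$ is constant and we are done.

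Otherwise, regard $\mathcal S(X')$ as a subset of $\mathcal S$. On it $r_a>0$, by Lemma 3.2(1), so $D_s(F)<r_a(s)$ throughout. The open sets
$$\{s:D_s(E)>nD_s(F)\},\qquad n\ge1,\quad E\in K_{a^n}\text{ positive},$$
therefore cover $\mathcal S(X')$. Choose a finite subcover, and take tensor powers so that all its members have the same $n$. This gives a library contained in $K_{a^n}$.

Apply Theorem 5.1 on $X'$ with target $F^{\otimes n}$. Some $F^{\otimes nl}$ is then a post-processing of an $l$-call protocol over this library. The same identity holds on $X$, since all mechanisms involved are constant on equivalence classes. Lemma 4.2 gives $F^{\otimes nl}\in K_{a^{nl}}$. ∎

*Proof of Theorem 4.3.* A family of the stated form has all four properties by Lemma 3.2(1)–(4).

Conversely, suppose $K$ has the four properties. Its profiles satisfy (11). If $M\in K_a$, then its positive post-processings lie in $K_a$. So $D_s(M)\le r_a(s)$ by Lemma 3.2(4).

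Now let $F$ be positive with $D_s(F)\le r_a(s)$ for all $s$. By Lemma 3.2(3) and (5), the mechanism $F_\varepsilon=(1-\varepsilon)F+\varepsilon U$ satisfies the hypothesis of Proposition 6.1. Homogeneity gives $F_\varepsilon\in K_a$, and closedness gives $F\in K_a$.

Every finite mechanism is a limit of positive post-processings of itself. So closedness extends the conclusion to all finite mechanisms meeting the bounds. Continuity extends it to all mechanisms. ∎

*Proof of Theorem 4.4.* Call the right side $\rho$. If $F^{\otimes N}\in K_{a^m}$, then $ND_s(F)\le mr_a(s)$. Hence $c(N)\ge N\rho$.

For the upper bound, assume $\rho<\infty$ and take positive integers $i,j$ with $i/j>\rho$. Apply Proposition 6.1 to each $F^{\otimes j}$ with budget $a^i$. Passing to a common multiple, we find $n$ such that $F^{\otimes jn}\in K_{a^{in}}$ for every $F\in\mathcal F$.

To simulate an $N$-call protocol, keep a buffer of unused samples for each $F$. When a sample is needed and its buffer is empty, refill the buffer with one call to $F^{\otimes jn}$. Given the input, unused samples are independent of the simulated transcript, so the simulation is exact. It needs at most $N/(jn)+|\mathcal F|$ refills. Lemma 4.2 gives $c(N)\le Ni/j+in|\mathcal F|$. Let $N\to\infty$ and then $i/j\downarrow\rho$. ∎

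**Corollary 6.2 (Exchange rate between libraries).** Let $\mathcal E$ and $\mathcal F$ be libraries. Let $c(N)$ be the least $m\ge1$ such that every $N$-call protocol over $\mathcal F$ is a post-processing of an $m$-call protocol over $\mathcal E$. With the conventions of Theorem 4.4,
$$\lim_{N\to\infty}\frac{c(N)}N=\sup_{s\in\mathcal S}\frac{\max_{F\in\mathcal F}D_s(F)}{\max_{E\in\mathcal E}D_s(E)}.$$

*Proof.* The proof of Theorem 4.4 uses composability only for finite mechanisms. Apply it with budgets $(\mathbb N,+)$, letting $K_m$ consist of the finite post-processings of $m$-call protocols over $\mathcal E$. By Lemma 3.2(3), the profile of one call is $\max_ED_s(E)$. ∎

**Corollary 6.3 (Additive costs).** Let $\Delta$ assign costs in $[0,\infty]$ to mechanisms, so that the classes $\{\Delta\le a\}$ form a composable definition over $(\mathbb R_{\ge0},+)$. Suppose that, on positive mechanisms, $\Delta$ is finite and $\Delta(E\otimes F)=\Delta(E)+\Delta(F)$. Then there are $c\ge0$ and a *single* index $s$ with $\Delta=cD_s$ on positive mechanisms.

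*Proof.* Let $r$ be the profile of the real number $1$. Every $N$-call protocol over $\{F\}$ is a post-processing of $F^{\otimes N}$. So Theorem 4.4 gives $\Delta(F)=\sup_sD_s(F)/r(s)$.

The function $r$ is lower semicontinuous. It is positive because randomized response has finite cost. Hence the supremum is attained on a nonempty closed set $T_F\subseteq\mathcal S$. By additivity, a maximizer for $F^1\otimes\dots\otimes F^j$ lies in every $T_{F^i}$. By compactness, some $s$ lies in all the $T_F$. ∎

## 7 Case Study: Programs That May Not Terminate

The definitions verified by Sato et al. [2017] use only orders above one and only pairs of inputs. We give an axiomatic reason for each restriction.

Their semantics represents nontermination by subprobability measures. Definition 4.1 makes sense in that setting, with every mechanism and post-processing allowed to have mass less than one. Call a mechanism *terminating* if all its measures have mass one. The terminating members of such a definition form a definition in our original sense, and $r_a$ will denote their profiles.

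### 7.1 Orders above One Suffice

**Theorem 7.1.** Let $K$ be a composable, closed, continuous and homogeneous definition on subprobability mechanisms. A terminating mechanism $M$ lies in $K_a$ if and only if $D_s(M)\le r_a(s)$ for all indices of order $\alpha>1$.

*Proof.* Theorem 4.3 applies to the terminating members and gives necessity. For sufficiency, closedness and continuity let us assume that $M=F$ is positive.

If $r_a(x,e_z,1/d)=0$, then $r_a(x,e_z,2)=0$ by Lemma 3.2(1), and so $F_x=F_z$. We can therefore choose $p\in(0,1)$ with
$$p\,d\,D^1(F_x\|F_z)\le r_a(x,e_z,1/d)\qquad\text{for all }x\ne z.$$
Let $s=(x,\gamma,\alpha)$ have order at most one. Lemma 3.2(1) and (6) give $r_a(s)\ge\gamma_zr_a(x,e_z,1/d)$ for each $z$ with $\gamma_z>0$. There are fewer than $d$ such $z$, so summing these inequalities gives
$$r_a(s)\ge p\sum_z\gamma_zD^1(F_x\|F_z)=p\,D_{(x,\gamma,1)}(F).$$

Let $H_n$ run $F^{\otimes n}$ with probability $p$, and otherwise output a fresh symbol $\bot$. For $\alpha\le1$,
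$$D_s(H_n)\le D_{(x,\gamma,1)}(H_n)=pn\,D_{(x,\gamma,1)}(F)\le nr_a(s).$$
For $\alpha>1$, Lemma 3.2(3) gives $D_s(H_n)\le nD_s(F)\le nr_a(s)$. Thus $H_n\in K_{a^n}$ by Theorem 4.3.

Post-process $H_n$ by looping forever on $\bot$. The result is $p\cdot F^{\otimes n}=(p^{1/n}F)^{\otimes n}$. Homogeneity gives $p^{1/n}F\in K_a$. Letting $n\to\infty$, closedness gives $F\in K_a$. ∎

### 7.2 Two Runs Suffice under Pre-processing

Think of $X$ as the possible values of one person's record. It is then natural to require that transforming the record first costs nothing. For $f:X\to X$, put $(M\circ f)_x=M_{f(x)}$.

**Theorem 7.2.** In the setting of Theorem 7.1, suppose also that $M\in K_a$ implies $M\circ f\in K_a$ for every $f:X\to X$. Then there are functions $\rho_a:(1,\infty]\to[0,\infty]$ such that a terminating $M$ lies in $K_a$ exactly when
$$D^\alpha(M_x\|M_z)\le\rho_a(\alpha)\qquad\text{for all }x\ne z\text{ and }\alpha\in(1,\infty].$$

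*Proof.* Put $\rho_a(\alpha)=\max_{u\ne v}r_a(u,e_v,\alpha)$. Necessity follows from Theorem 7.1.

For sufficiency, fix $s=(x,\gamma,\alpha)$ with $\alpha>1$. Given $u\ne v$, let $f$ send $x$ to $u$ and every other input to $v$. Then $D_s(E\circ f)=D^\alpha(E_u\|E_v)$ for every $E$. Hence $r_a(s)\ge\rho_a(\alpha)$. By Lemma 3.2(6), the pairwise bounds imply $D_s(M)\le\rho_a(\alpha)\le r_a(s)$. Apply Theorem 7.1. ∎

None of the hypotheses mentions a divergence or a pair of inputs. The conclusion has the form shared by pure DP, RDP, zCDP and tCDP in the local model, which differ only in the curve $\rho_a$.

## 8 Applications and Examples

### 8.1 Concurrent Composition

A *finite interactive mechanism* answers a fixed number of queries, has finite query and answer sets, and may keep hidden state. It *meets* budget $a$ if its transcript against every deterministic analyst lies in $K_a$.

Interleaving two such mechanisms is not an instance of $M;N$. The classification nevertheless reduces it to a Rényi calculation, which for two inputs is the theorem of Lyu [2022].

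**Corollary 8.1.** Let $K$ be composable, closed, continuous and homogeneous. Suppose two finite interactive mechanisms with independent randomness meet budgets $a$ and $b$. Then every adaptive interleaving of them meets $ab$.

*Proof.* Stopping early is a post-processing, so assume both run to completion. Fix $s$ with $\alpha\notin\{1,\infty\}$. For a history $w$ of mechanism $i$, let $p_z(w)$ be the probability of its answers given its queries and the input $z$. Let $g(w)$ be the corresponding geometric mean.

On complete histories, put $V_i(w)=p_x(w)^\alpha g(w)^{1-\alpha}$, with $0\cdot\infty=0$. On other histories, let $V_i$ be the optimum, over the next query, of the sum of $V_i$ over the answers. The optimum is a maximum for $\alpha>1$ and a minimum for $\alpha<1$.

Define $V$ likewise for the interleaved system. On complete histories, $V(w_1,w_2)=V_1(w_1)V_2(w_2)$. Backward induction extends this identity to all histories, since an optimal query to either unfinished mechanism yields that product.

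At the empty histories, the identity says that the largest $D_s$ of a joint transcript is the sum of the two separate largest values. It is therefore at most $r_a(s)+r_b(s)\le r_{ab}(s)$. For finite mechanisms, orders $1$ and $\infty$ are increasing limits of smaller orders, so the same sum formula and bound hold there. Apply Theorem 4.3. ∎

### 8.2 A Pure Guarantee for the Gaussian Mechanism

Let $M_z=\mathcal N(\mu_z,\sigma^2)$. Write $\bar\mu$ and $v$ for the mean and variance of $\mu_z$ when $z$ is drawn from $\gamma$. Completing the square shows that the geometric mean is $e^{-v/(2\sigma^2)}\mathcal N(\bar\mu,\sigma^2)$. Hence
$$D_s(M)=\frac{\alpha(\mu_x-\bar\mu)^2+v}{2\sigma^2}.$$

Suppose $\mu_x$ is the mean of a query over $n\ge2$ records, with empirical variance $\hat v$. Let $\gamma$ be the law of $x_{-i}$ for uniform $i$. Then $\bar\mu=\mu_x$ and $v=\hat v/(n-1)^2$, so
$$D_s(M)=\frac{\hat v}{2\sigma^2(n-1)^2}\qquad\text{at every order, including }\infty.$$
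For noise of fixed variance, the ALKL bound therefore holds for each output, as well as in expectation. This pointwise guarantee composes adaptively by Lemma 3.2(3). By contrast, the pairwise max-divergence is infinite whenever two means differ.

### 8.3 Pairs Do Not Determine the Exchange Rate

For $i\in X$, let $E^i$ report the bit $[x=i]$, flipped with probability $1/3$. Let $\mathcal E=\{E^i:i\in X\}$ and $F=\bigotimes_iE^i$.

Each pair of inputs is separated by exactly two of the $E^i$, with equal divergences. So the ratio in Corollary 6.2 is $2$ at every pairwise index. When $\theta(s)$ is uniform, all $D_s(E^i)$ are equal and positive, and the ratio is $d$. Since $d$ calls suffice to run $F$, the true rate is $d$.

### 8.4 No Fixed Number of Runs Suffices

Define mechanisms $E^+$ and $E^-$ as follows. The outputs of $E^\pm$ are the vectors $y\in\{-1,1\}^X$ with $\prod_zy_z=\pm1$, and
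$$E^\pm_z(y)=2^{1-d}(1+y_z/2).$$
If any input $z_0$ is removed, flipping $y_{z_0}$ turns one mechanism into the other. They are therefore equivalent on every set of $d-1$ inputs. However,
$$e^{\Lambda_{E^+}(\theta)}-e^{\Lambda_{E^-}(\theta)}=2\prod_z\frac{(3/2)^{\theta_z}-(1/2)^{\theta_z}}2,$$
which is nonzero when every $\theta_z$ is nonzero.

So a bound on $D_s$, with $\alpha=2$ and $\gamma$ uniform, can accept one mechanism and reject the other. This definition has all four properties. It cannot be expressed by conditions on $d-1$ runs at a time that are invariant under relabeling outputs.

## 9 Related Works

### 9.1 Divergences and Axioms for Privacy

Barthe and Olmedo [2013] studied composability of $f$-divergences for relational program logics. Sato et al. [2017] extended it to general graded divergences and continuous distributions, and our axioms adapt theirs. Both works prove that particular divergences compose. Balle et al. [2020] asked which divergences have hypothesis-testing interpretations.

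Kifer and Lin [2012] treated privacy definitions as sets of mechanisms closed under post-processing and random choice. Su [2024] gave axioms under which privacy is expressed through trade-off functions. Blanc, Pires and Pitassi [2025] showed that measures satisfying a different list of axioms are equivalent to differential privacy up to polynomial changes in sample complexity. Theorem 4.3 identifies the permitted mechanisms exactly, at the price of assuming homogeneity.

### 9.2 Comparison of Experiments

Mu, Pomatto, Strack and Tamuz [2021] characterized large-sample dominance for generic pairs of bounded binary experiments. They deduced that additive divergences are integrals of Rényi divergences. Farooq, Fritz, Haapasalo and Tomamichel [2024] proved the multi-hypothesis comparison theorem that we use, and the family $D_s$ is theirs up to parametrization. Haapasalo [2025, 2026] obtained multivariate integral representations and an extension to continuous sample spaces.

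These works concern independent repetition. Corollary 6.3 shows that adaptive composition reduces the integral to a single point. Li and Liu [2026] rank experiments under sequential sampling, where pairwise KL divergences decide the comparison. Our protocols have a hard bound on the number of calls and choose among several experiments.

### 9.3 Adaptive Experiment Design

Wang and Wilde [2019] and Gour [2021] study transformations and divergences of pairs of channels. Hayashi [2009] showed that adaptivity does not improve the error exponents for discriminating two classical channels. Nitinawarat, Atia and Veeravalli [2013] showed that it can help with more hypotheses.

The link between approachability and online learning that underlies Lemma 5.2 is developed by Abernethy, Bartlett and Hazan [2011]. Vijayan [2025] applied approachability to active hypothesis testing. Exact simulation must also control the orders above one, which is the role of Sections 5.2 and 5.3.

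## 10 Conclusion and Future Work

On a finite input set, the closed, continuous, homogeneous and composable privacy definitions are exactly the compatible systems of Rényi bounds against geometric means. The same quantities determine the asymptotic cost of programs over positive primitives under every composable definition.

Several questions remain. On an infinite input set, Theorem 4.3 applies to each part of a conjunction of definitions that involve finitely many inputs, but we do not treat general definitions there. We have not classified non-homogeneous definitions beyond their asymptotic cost, and Theorem 7.1 describes only terminating mechanisms. Finally, Sections 8.2 and 8.4 motivate span-liftings with one witness for each input, and a program logic built on them.

## A Omitted Proofs

*Proof of Lemma 3.2.*

**Part 1.** Monotonicity is the power-mean inequality for $e^{\mathcal L}$. For $\alpha<1$, the weighted AM–GM inequality gives $\int p_x^\alpha g^{1-\alpha}\le1$. Equality holds exactly when all densities involved agree almost everywhere. This proves the remaining claims at order $1/d$, and monotonicity extends positivity to all orders. If the densities agree, then $\mathcal L=0$.

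**Parts 2 and 6.** The loss of a product is the sum of two independent losses. The loss $\mathcal L$ is the $\gamma$-average of the pairwise losses, so Hölder's inequality gives part 6 for $\alpha\notin\{1,\infty\}$. The other two orders are immediate.

**Part 4.** We use the standard argument for $f$-dissimilarities [Györfi and Nemetz 1978]. Let $\nu$ be the dominating measure and $p=(p_z)_z$. For finite $\alpha$, the value $D_s(M)$ is an increasing continuous function of $I(M)=\int\varphi(p)\,d\nu$, where
$$\varphi(u)=\begin{cases}-u_x^\alpha\, g(u)^{1-\alpha}&\alpha<1,\\ u_x\log(u_x/g(u))&\alpha=1,\\ u_x^\alpha\, g(u)^{1-\alpha}&\alpha>1.\end{cases}$$
Here $g(u)=\prod_{\gamma_z>0}u_z^{\gamma_z}$. We set $\varphi(u)=0$ if $u_x=0$, and $\varphi(u)=\infty$ if $\alpha\ge1$ and $u_x>0=g(u)$.

As a function of $(u_x,g)$, each expression is convex, lower semicontinuous, positively homogeneous, and nonincreasing in $g$. The geometric mean is concave, continuous and positively homogeneous. So $\varphi$ is convex, lower semicontinuous and positively homogeneous. In particular, $I$ is lower semicontinuous on finite mechanisms, and $\varphi$ is the supremum of a sequence of linear forms $l_1,l_2,\dots$.

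Jensen's inequality shows that taking a finite image does not increase $I$. Conversely, partition the outputs according to the first $j\le n$ that maximizes $l_j(p)$. The resulting finite image has $I\ge\int\max_{j\le n}l_j(p)\,d\nu$. This tends to $I(M)$ by monotone convergence.

Order $\infty$ is the supremum of the finite orders, so it inherits both lower semicontinuity and the formula over finite images. A finite image $F$ is the limit of its positive post-processings $(1-\varepsilon)F+\varepsilon U$. The last claim therefore follows from lower semicontinuity and part 3, whose proof uses only finite images.

**Part 3.** By the formula over finite images, we may assume that the $N^y$ have a common finite output set. The mechanism that outputs both $y$ and the second result $j$ has densities $p_z(y)N^y_z(j)$. Its loss is $\mathcal L_M(y)+\mathcal L_{N^y}(j)$. Conditioning on $y$ bounds its divergence by $D_s(M)+\sup_yD_s(N^y)$, and $M;N$ is a finite image of it.

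**Part 5.** For positive $F$, the loss is a finite vector depending linearly on $\gamma$. The divergence is $1$-Lipschitz in that vector for the supremum norm, uniformly in $\alpha$. For a fixed vector, it is continuous in $\alpha\in[1/d,\infty]$. This gives joint continuity.

Now suppose $D=D_s(F)>0$. For finite $\alpha$, convexity gives
$$I((1-\varepsilon)F+\varepsilon U)\le(1-\varepsilon)I(F)+\varepsilon I(U)<I(F).$$
For $\alpha=\infty$, let $u>0$ be the uniform probability of an output. At each of the finitely many outputs,
$$(1-\varepsilon)p_x+\varepsilon u<e^D\big((1-\varepsilon)g(p)+\varepsilon u\big)\le e^Dg\big((1-\varepsilon)p+\varepsilon u\mathbf 1\big),$$
where the last step uses concavity of $g$. So the new divergence is strictly less than $D$. ∎
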